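# Gradient Descent on Sampled Entries Follows the Fully Observed Trajectory at Every Rank and Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Factorized gradient descent (GD) is a basic algorithm for matrix completion, and its dynamics are well understood when no entry is missing. For a rank-1 matrix and a polynomially small random start, Kim and Chung showed that sampling barely changes the trajectory. We prove that this holds for every symmetric matrix whose rows have norm $\mathrm{polylog}(n)/\sqrt n$ relative to its spectral norm, and for every width of the factorization. No low-rank structure or eigenvalue gap is required. The observed set may be any good expander with $n\,\mathrm{polylog}(n)$ entries, and the start needs to be only polylogarithmically small in spectral norm. We also determine the tradeoff between initialization and sample size. Up to logarithmic factors, tracking holds as long as the squared Frobenius norm of the start is below the number of samples per row. Beyond this point, a sufficiently wide factorization fits the samples and learns nothing else. The proof uses symmetry and Lipschitz extension in place of leave-one-out sequences.

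## 1 Introduction

Matrix completion asks for a low-rank description of a matrix of which few entries are seen [2]. In practice one fits a product $XX^\top$ to those entries by running GD from a random point. When all entries are seen, the continuous-time version of this algorithm has a closed form. It visits a sequence of saddles and acquires the eigenvectors one after another, at predictable times. With missing entries no such formula is available.

Kim and Chung [1] connected the two cases. For a rank-1 matrix, they proved that GD on $n\,\mathrm{polylog}(n)$ entries stays close to fully observed GD from the same start. They singled out the rank-$r$ version of this comparison as the next step. The obstacle is that each saddle can amplify an error by a power of $n$, while the sampling error is only polylogarithmically small. They expected their method to need $n^{1+\Theta(\kappa-1)}$ samples at condition number $\kappa$. They also found that their admissible initialization size grows with the sample size, without a matching lower bound. This leads to the following question:

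*For which matrices, widths and initialization sizes is the trajectory of GD insensitive to missing entries?*

We show that rank and eigenvalue gaps play no role. The width enters only through the squared Frobenius norm of the start, which must be compared with the number of samples per row. Below that threshold, the sampled and fully observed trajectories agree through all saddles met in polylogarithmic time. We also show that the threshold cannot be raised by more than logarithmic factors.

**Related Works** Vanilla GD for matrix completion was analyzed from a spectral start in [3], and a regularized loss was shown to have a benign landscape in [4]. Besides [1], the closest work is that of Ma and Fattahi [5]. They prove recovery of rank-$r$ positive semidefinite matrices from a start of spectral norm $O(n^{-1/2})$, or $O(1/n)$ at exact rank. They need an alignment condition, which they verify for Gaussian starts of width at least $n/2$. Their theorems bound the final error rather than the distance to the fully observed path.

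Rank-by-rank learning was studied under restricted isometry in [6, 7] and for vanishing initialization in [8]. Closed forms for the fully observed flow appear in [9, 10]. The effect of the initialization scale on lazy training is studied in [11, 12, 13], and our lower bound is an instance of lazy training. Expander sampling was used in [14]. Spectral methods for approximating a general matrix from samples go back to [15].

Three earlier ideas influenced the proof. Sign symmetry was used to analyze random starts in phase retrieval [16]. Lemma 5.2 is in the spirit of determining modes [17]. The forward and backward integration in Lemma 6.2 is Levinson's method [18].

**Notations** We write $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_{2,\infty}$ and $\|\cdot\|_{\max}$ for the spectral (or Euclidean) norm, the Frobenius norm, the largest row norm and the largest absolute entry. The entrywise product is $\circ$, and $D_u=\mathrm{diag}(u)$. Eigenvalues $\lambda_j(\cdot)$ and singular values $\sigma_j(\cdot)$ are in decreasing order. The symbol $c_0$ denotes an absolute constant that may change between lines.

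## 2 Problem Formulation

Let $M^\star\in\mathbb R^{n\times n}$ be symmetric, scaled so that $\|M^\star\|\le1$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. We observe a symmetric matrix $Y$ on a symmetric set $\Omega$, which we identify with its indicator matrix. For a sampling rate $p\in(0,1]$, put
$$M^\circ=\tfrac1p\mathcal P_\Omega(Y),\qquad H=\tfrac1p\Omega-\mathbf 1\mathbf 1^\top,$$
where $\mathcal P_\Omega$ zeroes the entries outside $\Omega$. The data are deterministic and satisfy the following condition.

**Assumption 2.1.** For some $\mu\ge1$,
$$\|M^\star\|_{2,\infty}\le\sqrt{\frac\mu n},\qquad \|M^\circ-M^\star\|\le\sqrt{\frac\mu{np}},\qquad \|H\|\le\sqrt{\frac{\mu n}p}.$$

The model of [1] is a special case. Suppose that entries are sampled independently with $np\ge\log n$, that $\|M^\star\|_{\max}\le\nu/n$ with $\nu\ge1$, and that the noise is Gaussian with standard deviation at most $\nu/n$. Then the assumption holds with high probability for $\mu=c_0\nu^2\log^2n$ (Appendix A).

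We run GD on $f(X)=\frac1{4p}\|\mathcal P_\Omega(XX^\top-Y)\|_F^2$ over $X\in\mathbb R^{n\times k}$, for any width $k\ge1$:
$$X_{t+1}=X_t+\eta R_tX_t,\qquad R_t=M^\circ-\tfrac1p\mathcal P_\Omega(W_t),\qquad W_t=X_tX_t^\top .\tag{1}$$
The entries of $X_0$ are independent $\mathcal N(0,\beta_0^2/n)$. Thus $\mathbb E\|X_0\|_F^2=k\beta_0^2$, and the component of $X_0$ along a fixed direction of $\mathbb R^n$ has typical size
$$a=\beta_0\sqrt{k/n}.$$
The fully observed trajectory has the same start:
$$\tilde X_{t+1}=\tilde X_t+\eta(M^\star-\tilde W_t)\tilde X_t,\qquad \tilde W_t=\tilde X_t\tilde X_t^\top,\qquad\tilde X_0=X_0 .$$

## 3 Main Results

**Theorem 3.1.** There are absolute constants $C,n_0$ with the following property. Let Assumption 2.1 hold with $n\ge n_0$. Let $\delta\in(0,1)$, $T\ge\max\{\log n,\log\frac1{a\eta}\}$ and $\Gamma=\mu T/\delta$. If
$$\eta\le\Gamma^{-C},\qquad\beta_0\le\Gamma^{-C},\qquad np\ge\Gamma^{C}\,(1+k\beta_0^2),\tag{2}$$
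then with probability at least $1-\delta$ over $X_0$,
$$\|W_t-\tilde W_t\|\le\delta\,\|\tilde W_t\|\qquad\text{for all }t\le T/\eta .$$

The proof also gives the time at which each eigenvalue is learned.

**Corollary 3.2.** Let $L=\log(1/a)$. On the same event, the following hold for an absolute constant $C_1$.

(a) Let $j\le k$, $\lambda_j>1/T$ and $s=\eta t\le T$. Then
$$\begin{aligned}\lambda_j(W_t)&\le\delta&&\text{if } s\lambda_j\le L-C_1\log\Gamma,\\ |\lambda_j(W_t)-\lambda_j|&\le\delta+C_1s^{-1}\log\Gamma&&\text{if } s\lambda_j\ge L+C_1\log\Gamma.\end{aligned}$$

(b) At $t=\lfloor T/\eta\rfloor$,
$$\|M^\star-W_t\|_F^2\le\min_{X\in\mathbb R^{n\times k}}\|M^\star-XX^\top\|_F^2+c_0k\Big(\delta+\frac{L+\log\Gamma}T\Big).$$

**Sample Complexity** Let $M^\star$ be positive semidefinite with norm one, rank $r$, incoherence $\mu_0$ and condition number $\kappa$. Take $k=r$ and $\beta_0,\eta\ge n^{-10}$. A horizon $T\asymp\kappa\log n$ then covers all $r$ saddles, so $n\,\mathrm{poly}(\mu_0,r,\kappa,\log n,1/\delta)$ samples suffice. By the Powers–Størmer inequality, the minimum of $\|X_t-\tilde X_tO\|_F^2$ over orthogonal $O$ is at most the nuclear norm of $W_t-\tilde W_t$, hence at most $2r\delta\|\tilde X_t\|^2$. This is the comparison asked for in [1].

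**General Matrices** The matrix may be indefinite and of full rank, and its eigenvalues may coincide. The width may be smaller or larger than the rank. For polylogarithmic $k$ and $\mu$, part (b) shows that unregularized GD finds a nearly best positive semidefinite approximation of rank $k$ from $n\,\mathrm{polylog}(n)$ entries.

**Initialization Size** In rank one, [1] requires $\beta_0\lesssim p^{1/4}$, which is about $n^{-1/4}$ at the optimal sample size. Condition (2) removes this polynomial factor. The dependence on the sample size that remains is $k\beta_0^2\le np/\mathrm{polylog}(n)$.

Our second result shows that this dependence is real.

**Theorem 3.3.** There is an absolute constant $C_2$ with the following property. Let $np\ge1$ and $\delta\in(0,1)$. Suppose that $\Omega$ has no diagonal entry and at most $2np$ entries per row, and that $\|Y\|_{\max}\le1/n$. If
$$k\beta_0^2\ge C_2\,np/\delta,\qquad k\ge C_2(k\beta_0^2)^2\log n,\qquad \eta\,k\beta_0^2\le np/4,$$
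then with probability at least $1-1/n$ we have $f(X_t)\to0$, while $\|W_t-W_0\|\le\delta+10p$ for all $t$.

**Sharpness** Take $Y=M^\star=\mathbf 1\mathbf 1^\top/n$ with random off-diagonal sampling and $\mathrm{polylog}(n)/n\le p\le1/\mathrm{polylog}(n)$. Fix a small $\delta$, set $k\beta_0^2=C_2np/\delta$, and take $k$ large. Then $\eta$ and $\beta_0$ can satisfy (2). The fully observed trajectory reaches $\|\tilde W_t\|\approx1$, by Corollary 3.2 with $p=1$. The sampled trajectory has $\|W_t\|\le\delta+o(1)$ forever. Hence the last condition in (2) is optimal in $k\beta_0^2$ up to logarithmic factors.

## 4 Fully Observed Case and Proof Sketch

Until Appendix E.3 we assume (2). Put $\theta=\Gamma^{-C/4}$, so that
$$\eta,\beta_0\le\theta^2,\qquad a\le\theta^2\sqrt p,\qquad n^{-1/2}\le\theta^2\sqrt p .\tag{3}$$
We write $x\lessapprox y$ if $x\le\Gamma^cy$ for an absolute constant $c$ that does not depend on $C$. We choose $C$ last. Thus any quantity $\lessapprox\theta^2$ is at most $\theta$, and any quantity $\lessapprox\sqrt\theta$ is below every fixed negative power of $\Gamma$ that we need.

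Let $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_m)$ contain the eigenvalues larger than $1/T$, and let $U\in\mathbb R^{n\times m}$ contain their eigenvectors. The other directions grow by only a constant factor before time $T$. Define
$$S_t=U^\top X_t,\qquad Z_t=(I-UU^\top)X_t,\qquad \Xi_t=M^\circ-M^\star-H\circ W_t .$$
If $m=0$, statements about $S_t$ are void. Since $R_t=M^\star-W_t+\Xi_t$, we have
$$S_{t+1}=S_t+\eta(\Lambda-S_tS_t^\top)S_t+\eta F_t,\qquad F_t=U^\top\Xi_tX_t-S_tZ_t^\top Z_t .\tag{4}$$

Without the force $F_t$, the continuous-time version of (4) is solvable. If $\dot V=A(s)V$, differentiation shows that
$$P=V\Big(I+2\int_0^sV^\top V\Big)^{-1}V^\top\quad\text{solves}\quad\dot P=AP+PA^\top-2P^2 .\tag{5}$$
Let $\bar P(s)$ be the solution given by $\bar V(s)=e^{s\Lambda}S_0$. We will compare both trajectories with it.

A bound on $\|F_t\|$ is not enough for this. After some eigenvectors have been learned, $S_t$ has order one in some directions of $\mathbb R^k$, while in others it is still as small as $a$. We need the force to be small *relative to $S$ in each direction of $\mathbb R^k$*.

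Step I shows that $X_t$ is a Lipschitz function of $X_0$ and of a short record of $S$. For a fixed record, Gaussian concentration therefore applies, and a net argument covers all records. In Step II, a reflection of $\mathbb R^k$ turns a Lipschitz bound on $F_t$ into the required directional bound. We then show that (5) is stable under such forces.

## 5 Step I: Staying Regular

Let $K=\Gamma^2$, and let $\Omega_i$ be the diagonal projection onto the coordinates $\{j:(i,j)\in\Omega\}$.

**Definition 5.1.** A matrix $X$ is *regular* if $\|X\|\le2$, $\|H\circ XX^\top\|\le\theta$, and $X=X^{\rm m}+X^{\rm f}$ with
$$\|X^{\rm m}\|_{2,\infty}\le \frac K{\sqrt n},\quad\|X^{\rm f}\|_{2,\infty}\le\theta\sqrt p,\quad\|\Omega_iX^{\rm f}\|\le\theta\sqrt p,\quad\|HD_uX^{\rm f}\|_{2,\infty}\le\theta\tag{6}$$
for every $i$ and every column $u$ of $U$.

The two parts will be a mean and a fluctuation. A regular iterate satisfies $\|\Xi_t\|\le2\theta\le1/T$.

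For a diagonal sign matrix $\Sigma$, let $X_t(G,\Sigma)$ be the iterates (1) with start $G$ and data $\Sigma Y\Sigma$. For every diagonal sign matrix $\Sigma'$ and orthogonal $O$,
$$X_t(\Sigma'GO,\Sigma'\Sigma)=\Sigma'X_t(G,\Sigma)\,O .\tag{7}$$
Put $S_t(G,\Sigma)=U^\top\Sigma X_t(G,\Sigma)$. The *grid* consists of the multiples of $\ell=\lfloor\Gamma^{-13}/\eta\rfloor$, including zero, and we set $h=\eta\ell$. The *record* $\mathbf S_t(G,\Sigma)$ is the vertical stack of the matrices $\sqrt h\,S_\tau(G,\Sigma)$ over grid points $\tau<t$. We call $(G,\Sigma)$ *$t$-admissible* if $\Sigma X_\tau(G,\Sigma)$ is regular for all $\tau<t$.

**Lemma 5.2.** Let $t\le T/\eta$. Any two $t$-admissible pairs $(G,\Sigma)$ and $(G',\Sigma')$ satisfy
$$\|X_t-X_t'\|_F\le K\Big(\|G-G'\|_F^2+\|\mathbf S_t-\mathbf S_t'\|_F^2+\tfrac1n\|\Sigma-\Sigma'\|_F^2\Big)^{1/2}.$$

We extend this map to all arguments while keeping the symmetry (7). Flipping the sign of one row of the data then moves the argument by only $2/\sqrt n$. This controls individual rows without any randomness in $\Omega$.

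**Lemma 5.3.** Outside an event of probability $1/n$, if $\|X_0\|\le\theta$ then $X_t$ is regular for all $t\le T/\eta$.

## 6 Step II: Passing the Saddles

**Lemma 6.1.** Outside a further event of probability $1/n$, if $\|X_0\|\le\theta$ then for all $t\le T/\eta$ and all unit vectors $b\in\mathbb R^k$,
$$\|Z_t\|\lessapprox\theta,\qquad\|F_tb\|\lessapprox\theta\Big(\max_{\tau\le t}\|S_\tau b\|+a\Big).\tag{8}$$

We will see that $\|S_tb\|$ is almost increasing. By (8), the force therefore acts on $S_tS_t^\top$ as a small time-dependent change of $\Lambda$. Such a change can be traded for a small relative change of $S_0$, whatever the eigenvalue gaps are.

**Lemma 6.2.** On the events above and the initialization event of Appendix B, for all $t\le T/\eta$,
$$S_tS_t^\top\preceq\Lambda+\tfrac1TI,\qquad\|S_tS_t^\top-\bar P(\eta t)\|\lessapprox\theta\,\|\bar P(\eta t)\| .$$

The fully observed problem satisfies Assumption 2.1 and (2) with $p=1$. These lemmas therefore apply to both trajectories, and Theorem 3.1 follows by a triangle inequality (Appendix E).

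## 7 Discussion

The agreement between sampled and fully observed GD found in [1] does not depend on low rank or on random sampling. It follows from expansion of the observed set and from the symmetry of the start. For wide factorizations it ends when $\|X_0\|_F^2$ reaches the number of samples per row.

Several limitations remain.

- Our step size and $\beta_0$ are polylogarithmically small, and we have not optimized the exponent $C$. In rank one, [1] allows a constant step and also proves entrywise tracking.
- Our sample size is polynomial in $1/\delta$ and $T$, so Theorem 3.1 is not an exact recovery statement.
- Theorem 3.3 needs width at least of order $(np)^2\log n$. We have no lower bound for widths between $np$ and $(np)^2$.

## References

[1] D. Kim and H. W. Chung. Rank-1 matrix completion with gradient descent and small random initialization. NeurIPS, 2023. arXiv:2212.09396.

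[2] E. Candès and B. Recht. Exact matrix completion via convex optimization. Found. Comput. Math., 2009.

[3] C. Ma, K. Wang, Y. Chi and Y. Chen. Implicit regularization in nonconvex statistical estimation. Found. Comput. Math., 2020.

[4] R. Ge, J. D. Lee and T. Ma. Matrix completion has no spurious local minimum. NeurIPS, 2016.

[5] J. Ma and S. Fattahi. Convergence of gradient descent with small initialization for unregularized matrix completion. COLT, 2024. arXiv:2402.06756.

[6] D. Stöger and M. Soltanolkotabi. Small random initialization is akin to spectral learning. NeurIPS, 2021.

[7] J. Jin, Z. Li, K. Lyu, S. Du and J. D. Lee. Understanding incremental learning of gradient descent: a fine-grained analysis of matrix sensing. ICML, 2023.

[8] Z. Li, Y. Luo and K. Lyu. Towards resolving the implicit bias of gradient descent for matrix factorization: greedy low-rank learning. ICLR, 2021.

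[9] K. Fukumizu. Effect of batch learning in multilayer neural networks. ICONIP, 1998.

[10] H. Min and R. Vidal. Understanding incremental learning with closed-form solution to gradient flow on overparameterized matrix factorization. arXiv:2508.20344.

[11] L. Chizat, E. Oyallon and F. Bach. On lazy training in differentiable programming. NeurIPS, 2019.

[12] B. Woodworth et al. Kernel and rich regimes in overparametrized models. COLT, 2020.

[13] Z. Tu, S. Aranguri and A. Jacot. Mixed dynamics in linear networks: unifying the lazy and active regimes. NeurIPS, 2024.

[14] E. Heiman, G. Schechtman and A. Shraibman. Deterministic algorithms for matrix completion. Random Structures Algorithms, 2014.

[15] D. Achlioptas and F. McSherry. Fast computation of low-rank matrix approximations. J. ACM, 2007.

[16] Y. Chen, Y. Chi, J. Fan and C. Ma. Gradient descent with random initialization: fast global convergence for nonconvex phase retrieval. Math. Program., 2019.

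[17] C. Foias and G. Prodi. Sur le comportement global des solutions non-stationnaires des équations de Navier–Stokes en dimension 2. Rend. Sem. Mat. Univ. Padova, 1967.

[18] N. Levinson. The asymptotic nature of solutions of linear systems of differential equations. Duke Math. J., 1948.

[19] M. Kirszbraun. Über die zusammenziehende und Lipschitzsche Transformationen. Fund. Math., 1934.

[20] G. Pisier. Probabilistic methods in the geometry of Banach spaces. Lecture Notes in Math. 1206, 1986.

[21] J. Tropp. An introduction to matrix concentration inequalities. Found. Trends Mach. Learn., 2015.

[22] K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces, 2001.

[23] A. Edelman. Eigenvalues and condition numbers of random matrices. SIAM J. Matrix Anal. Appl., 1988.

---

# Appendix

We write $\sigma=\beta_0/\sqrt n$, so that $a=\sigma\sqrt k$. The standard tools (F1)–(F5) are stated in Appendix F.

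## A Spectral Analysis

Assumption 2.1 gives $\|M^\star\|_F^2\le\mu$, so at most $\mu T^2$ eigenvalues exceed $1/T$ in absolute value. Also $U=M^\star U\Lambda^{-1}$, and row norms are bounded by spectral norms. Hence
$$m\le\mu T^2,\quad\|U\|_{2,\infty}\le T\sqrt{\frac\mu n},\quad\|M^\circ\|_{2,\infty}\le2\sqrt{\frac\mu{np}},\quad\operatorname{rank}\Omega_i\le4\mu np .\tag{9}$$
The last bound holds because row $i$ of $\Omega/p$ has norm at most $\|H\|+\sqrt n$.

In the random model of Section 2, truncate the noise at $c_0\nu\sqrt{\log n}/n$. The matrix Bernstein inequality [21] then gives, with probability $1-n^{-10}$,
$$\|M^\circ-M^\star\|\le\frac{c_0\nu\log n}{\sqrt{np}},\qquad\|H\|\le c_0\sqrt{\frac{n\log n}p}.$$
The same bounds hold if the diagonal is never sampled.

## B Initialization

Let $q=\min(m,k)$, and let $S_0^{\rm top}$ consist of the first $q$ rows of $S_0$. Let $\Pi$ project onto the eigenvectors of $M^\star$ with eigenvalues in $[-1/T,1/T]$. Its rank is at least $n/2$. With probability at least $1-\delta/2$,
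$$\|X_0\|\le c_0(\beta_0+a)\le\theta,\qquad\|X_0\|\le c_0\|\Pi X_0\|,\qquad\|S_0\|\lessapprox a\lessapprox\sigma_q(S_0^{\rm top}).\tag{10}$$

To see this, recall that the singular values of an $n_1\times n_2$ standard Gaussian matrix with $n_1\ge n_2$ lie within $\sqrt{n_2}+x$ of $\sqrt{n_1}$, with probability at least $1-2e^{-x^2/2}$ [22]. This gives the upper bounds on $\|X_0\|$ and $\|S_0\|$. One column of $\Pi X_0$ gives $\|\Pi X_0\|\ge\beta_0/2$. If $k\ge n$, one row in an eigenbasis gives $\|\Pi X_0\|\ge a/2$, and otherwise $a\le\beta_0$.

If $k\ge\Gamma^4$, the same singular value estimate gives $\sigma_q(S_0^{\rm top})\ge a/2$. If $k<\Gamma^4$, then $\sigma\ge a/\Gamma^2$, and we use the leading $q\times q$ block. Its least singular value is below $\sigma x/\sqrt q$ with probability at most $c_0x$ [23]. Take $x$ to be a small multiple of $\delta$.

## C Step I

### C.1 Proof of Lemma 5.2

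Fix $\tau<t$ and drop the time index. Put $\Delta=X-X'$ and $\omega=\|\Sigma-\Sigma'\|_F/\sqrt n$, and let bars denote averages over the two trajectories. Then
$$J:=RX-R'X'=(R-R')\bar X+\bar R\Delta,\qquad W-W'=\Delta\bar X^\top+\bar X\Delta^\top .$$
Let $B=\Sigma M^\circ\Sigma-\Sigma'M^\circ\Sigma'$. By (9), $\sqrt p\,\|B\|_F\le4\sqrt\mu\,\omega$.

**A crude bound.** By (6) and (9), $\|\Omega_i\bar X\|\le\chi\sqrt p$ with $\chi=3\sqrt\mu K$. Computing row by row,
$$\sqrt p\,\|R-R'\|_F\le4\sqrt\mu\,\omega+2\chi\|\Delta\|_F,\qquad\|(R-R')\bar X\|_F\le\chi\sqrt p\,\|R-R'\|_F .$$
Since $\|R\|,\|R'\|\le6$, we obtain
$$\|J\|_F\le\Gamma^6(\|\Delta\|_F+\omega).\tag{11}$$

**A one-sided bound.** We have
$$\langle\Delta,J\rangle=\tfrac12\langle R-R',W-W'\rangle+\langle\bar R,\Delta\Delta^\top\rangle .$$
On $\Omega$, $W-W'=p(B-(R-R'))$. The first term is therefore at most $\frac p8\|B\|_F^2\le2\mu\omega^2$. For the second term, regularity gives $R\preceq\Sigma UU^\top\Sigma+\frac2TI$, and (9) gives
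$$\|U^\top\Sigma\Delta\|_F\le\|S-S'\|_F+2T\sqrt\mu\,\omega .$$
The same bounds hold for $R'$ and $\Sigma'$. Hence
$$\langle\Delta,J\rangle\le\tfrac2T\|\Delta\|_F^2+2\|S-S'\|_F^2+10\mu T^2\omega^2 .\tag{12}$$

**Recursion.** Let $e_\tau=\max_{\tau''\le\tau}\|\Delta_{\tau''}\|_F$, and let $\tau'\le\tau$ be the last grid point. One step changes $S-S'$ by $\eta U^\top\Sigma J+\eta U^\top(\Sigma-\Sigma')R'X'$. By (9) and (11),
$$\|S_\tau-S'_\tau\|_F\le\|S_{\tau'}-S'_{\tau'}\|_F+2h\Gamma^6(e_\tau+\omega).$$
Expand $\|\Delta+\eta J\|_F^2$ and use (11), (12) and $\eta\le h\le\Gamma^{-13}$. This gives
$$e_{\tau+1}^2\le\Big(1+\frac{c_0\eta}T\Big)e_\tau^2+c_0\eta\|S_{\tau'}-S'_{\tau'}\|_F^2+c_0\eta\mu T^2\omega^2 .$$
Iterating over at most $T/\eta$ steps yields
$$e_t^2\le c_0\big(\|G-G'\|_F^2+\|\mathbf S_t-\mathbf S_t'\|_F^2+\mu T^3\omega^2\big).$$
For large $n$ we have $c_0\mu T^3\le K^2$. ∎

### C.2 Proof of Lemma 5.3

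We use induction on $t$. The triples $(G,\mathbf S_t(G,\Sigma),\Sigma)$ arising from $t$-admissible pairs form a subset of the Euclidean space with the norm of Lemma 5.2. By (7), this subset is invariant under the isometries
$$(G,\mathbf S,\Sigma)\mapsto(\Sigma'GO,\ \mathbf SO,\ \Sigma'\Sigma).$$
By Lemma 5.2 and (F1), $X_t$ extends to a $K$-Lipschitz equivariant map $\hat X$ on the whole space. This map is deterministic. Whenever $X_0,\dots,X_{t-1}$ are regular,
$$X_t=\hat X(X_0,\mathbf S_t,I).$$

Admissible records have Frobenius norm at most $\sqrt{8mT}$ and lie in a space of dimension $\lessapprox k$. Let $\mathcal N$ be a minimal $a$-net of this ball. Since $\log(1/a)\le T$,
$$x:=\log|\mathcal N|+10T\lessapprox k.$$
For each $t$ we impose at most $3n^2|\mathcal N|$ events, each failing with probability at most $e^{-x}$. Since $n,1/\eta\le e^T$, the total failure probability is below $1/n$. All expectations below are over a matrix $G$ distributed as $X_0$, with $\mathbf S$ fixed. We never condition on the record.

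**Spectral norm.** The function $y(1-\eta y^2)$ increases on $[0,2]$. If $X_{t-1}$ is regular, it follows that $\|X_t\|\le2(1-4\eta)+2\eta(1+2\theta)\le2$.

**Proof of (6).** Let $\Sigma_i$ flip the $i$th sign, and put $X^{\rm m}(\mathbf S)=\mathbb E\hat X(G,\mathbf S,I)$. Equivariance and the symmetry of $G$ give $\mathbb E\hat X(G,\mathbf S,\Sigma_i)=\Sigma_iX^{\rm m}(\mathbf S)$. The Lipschitz bound then gives $\|(I-\Sigma_i)X^{\rm m}(\mathbf S)\|_F\le2K/\sqrt n$. In other words,
$$\|X^{\rm m}(\mathbf S)\|_{2,\infty}\le K/\sqrt n .$$

For each $\mathbf S\in\mathcal N$, apply (F2) to $\hat X(\cdot,\mathbf S,I)$, with $A$ equal to a row of $I$, to $\Omega_i$, or to a row of $HD_u$. A row of $HD_u$ has norm $\lessapprox p^{-1/2}$. Now let $\mathbf S$ be the net point nearest to $\mathbf S_t$, and put $X^{\rm f}=X_t-X^{\rm m}(\mathbf S)$. The net error is at most $Ka$, so
$$\|X^{\rm f}\|_{2,\infty}\lessapprox a,\qquad\|\Omega_iX^{\rm f}\|\lessapprox\beta_0\sqrt p+a,\qquad\|HD_uX^{\rm f}\|_{2,\infty}\lessapprox a/\sqrt p .$$
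By (3), these bounds imply (6).

Let $H_i$ be row $i$ of $H$, so that $D_{H_i}=\Omega_i/p-I$. The bounds just proved also place $X_t$ in
$$\mathcal C=\Big\{X:\ \|X\|_{2,\infty}\le\rho,\ \ \max_i\|D_{H_i}X\|\le\rho'\Big\}$$
for deterministic numbers $\rho\lessapprox\theta^2\sqrt p$ and $\rho'\lessapprox p^{-1/2}$. The set $\mathcal C$ is closed, convex and invariant. Let $\check X$ be $\hat X$ followed by the Euclidean projection onto $\mathcal C$. Then $\check X$ is equivariant and $K$-Lipschitz, and it still represents $X_t$.

For $X\in\mathcal C$, a row-by-row computation gives
$$\|H\circ(\Delta X^\top)\|_F\le\rho'\|\Delta\|_F .\tag{13}$$
Replacing $\mathbf S_t$ by its net point thus changes $H\circ\check X\check X^\top$ by at most $2\rho'Ka\lessapprox\theta^2$. It remains to fix $\mathbf S\in\mathcal N$, write $\check X(G)=\check X(G,\mathbf S,I)$, and bound
$$\Psi(G)=H\circ\check X(G)\check X(G)^\top.$$

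**Fluctuation of $\Psi$.** Let $G'$ be an independent copy of $G$. Given $G$, the derivative of $\check X$ in direction $G'$ is a centered Gaussian whose covariance is at most that of $KG'$. Adding an independent Gaussian and applying Jensen's inequality shows that $KG'$ dominates it for convex functions. By (F3), for every $z>0$,
$$\mathbb E\,e^{z\|\Psi-\mathbb E\Psi\|}\le\sup_{X\in\mathcal C}\mathbb E\,e^{\pi Kz\|N_X\|},\qquad N_X=H\circ(G'X^\top).$$
Writing $X_j$ for the rows of $X$ in the next display, we have
$$\mathbb EN_XN_X^\top=\sigma^2\,\mathrm{diag}\Big(\sum_jH_{ij}^2\|X_j\|^2\Big)_i,\qquad\mathbb EN_X^\top N_X=\sigma^2\,H^2\circ XX^\top .$$
Both matrices have norm at most $\sigma^2\|H\|^2\rho^2$, the second by (F5). So (F4) gives $\mathbb E\|N_X\|\lessapprox\theta^2$. By (13), $\|N_X\|$ is $\rho'$-Lipschitz in $G'$. Gaussian concentration and Chernoff's bound give, with probability at least $1-e^{-x}$,
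$$\|\Psi-\mathbb E\Psi\|\lessapprox\theta^2+\sigma\rho'\sqrt x\lessapprox\theta^2+a/\sqrt p\lessapprox\theta^2 .$$

**Mean of $\Psi$.** Regard the rows $x_j$ of $\check X(G)$ as vectors in the Hilbert space of square-integrable $\mathbb R^k$-valued functions of $G$. Then $\mathbb E\Psi_{ij}=H_{ij}\langle x_i,x_j\rangle$. Let $\mathsf e_i$ and $\mathsf o_i$ project onto the functions that are even and odd, respectively, under $G\mapsto\Sigma_iG$. All these orthogonal projections commute.

By equivariance, $\check X(\Sigma_iG,\mathbf S,I)=\Sigma_i\check X(G,\mathbf S,\Sigma_i)$. Hence $\|\check X(\Sigma_iG)-\Sigma_i\check X(G)\|_F\le2K/\sqrt n$, which implies
$$\|\mathsf e_ix_i\|^2+\sum_{j\ne i}\|\mathsf o_ix_j\|^2\le K^2/n .\tag{14}$$
Now decompose
$$\langle x_i,x_j\rangle=\langle\mathsf e_ix_i,x_j\rangle+\langle\mathsf o_ix_i,\mathsf e_jx_j\rangle+\langle\mathsf o_jx_i,\mathsf o_ix_j\rangle .$$
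By (F5) and (14), the first two terms contribute at most $2\|H\|\rho K/\sqrt n\lessapprox\theta^2$ to $\|\mathbb E\Psi\|$.

For the third term we use $|H_{ij}|\le1/p$. Its diagonal contributes at most $\rho^2/p$. For unit vectors $v,w$, Cauchy–Schwarz and (14) give
$$\sum_{i\ne j}\big(|v_i|\,\|\mathsf o_ix_j\|\big)\big(|w_j|\,\|\mathsf o_jx_i\|\big)\le K^2/n,$$
so its off-diagonal part contributes at most $K^2/(np)$.

Altogether $\|H\circ W_t\|\lessapprox\theta^2$, and $X_t$ is regular. The argument includes the base case $t=0$, where the record is empty and $\|X_0\|\le\theta$ is assumed. ∎

## D Step II

### D.1 Proof of Lemma 6.1

Consider any start $G$ with $\|G\|\le\theta$ whose iterates are regular up to and including time $t$. We can write
$$Z_{\tau+1}=\tfrac12(I+2\eta M^\star)Z_\tau+\tfrac12Z_\tau(I-2\eta X_\tau^\top X_\tau)+\eta(I-UU^\top)\Xi_\tau X_\tau .$$
The first two terms together have norm at most $(1+\eta/T)\|Z_\tau\|$. Therefore
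$$\|Z_t\|\le e\Big(\|G\|+2T\theta\max_{\tau<t}\|X_\tau\|\Big)\lessapprox\theta .\tag{15}$$

We claim that any two such starts satisfy
$$\|F_t-F_t'\|_F\lessapprox\theta\|\Delta\|_F,\qquad\Delta=X_t-X_t'.\tag{16}$$
For the term $SZ^\top Z$ this follows from (15). For the other term, with bars denoting averages,
$$U^\top(\Xi X-\Xi'X')=U^\top\bar\Xi\Delta-U^\top\big(H\circ(W-W')\big)\bar X,$$
and $\|\bar\Xi\|\le2\theta$. Take a column $u$ of $U$ and a unit vector $b$, and put $y=\bar Xb$. Then
$$u^\top\big(H\circ(W-W')\big)y=\langle\Delta,\ D_uHD_y\bar X+D_yHD_u\bar X\rangle .$$
The average $\bar X$ has a decomposition as in (6). In particular $\|y\|\le2$ and $\|y\|_\infty\le\|\bar X\|_{2,\infty}\le2\theta\sqrt p$. Consequently,
$$\begin{aligned}\|D_uHD_y\bar X\|_F&\le\|u\|_\infty\|H\|\,\|y\|\,\|\bar X\|_{2,\infty}\lessapprox\theta,\\ \|D_yHD_u\bar X^{\rm m}\|_F&\le\|y\|_\infty\|H\|\,\|\bar X^{\rm m}\|_{2,\infty}\lessapprox\theta,\\ \|D_yHD_u\bar X^{\rm f}\|_F&\le\|y\|\,\|HD_u\bar X^{\rm f}\|_{2,\infty}\le2\theta .\end{aligned}$$
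Taking the supremum over $b$ and summing over the $m\lessapprox1$ columns proves (16).

By (16) and Lemma 5.2 with $\Sigma=\Sigma'=I$, the map $(G,\mathbf S_t)\mapsto F_t$ on these starts is Lipschitz with a constant $K'\lessapprox\theta$. It commutes with right multiplication by orthogonal matrices. Extend it by (F1) to a map $\hat F$, and put $\bar F(\mathbf S)=\mathbb E\hat F(G,\mathbf S)$. Then $\bar F$ is $K'$-Lipschitz, and $\bar F(\mathbf SO)=\bar F(\mathbf S)O$. For the reflection $O=I-2bb^\top$ we obtain
$$2\|\bar F(\mathbf S)b\|=\|\bar F(\mathbf S)-\bar F(\mathbf SO)\|_F\le K'\|\mathbf S-\mathbf SO\|_F=2K'\|\mathbf Sb\| .$$

Applying (F2) with $A=I_m$ on the net $\mathcal N$ gives $\|F_t-\bar F(\mathbf S_t)\|\lessapprox\theta a$ for all $t$, outside an event of probability $1/n$. Finally, $\|\mathbf S_tb\|\le\sqrt{2T}\max_{\tau\le t}\|S_\tau b\|$. This proves (8). ∎

### D.2 Proof of Lemma 6.2

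Let $S(s)$ interpolate $S(\eta t)=S_t$ linearly on $[0,T']$, where $T'=\eta\lfloor T/\eta\rfloor$. Put $P=SS^\top$. Within one step, $P$ changes by at most $c_0\eta$, and $Sb$ changes by at most $c_0\eta(\max_{\tau\le t}\|S_\tau b\|+a)$ for unit $b$. So (4) and (8) give, almost everywhere,
$$\dot S=(\Lambda-P)S+N,\qquad\|N(s)b\|\le\theta'\Big(\sup_{v\le s}\|S(v)b\|+a\|b\|\Big),\tag{17}$$
for some $\theta'\lessapprox\theta$.

**Upper bound.** The matrix $\Theta=\Lambda+I/T-P$ satisfies
$$\dot\Theta=-(P+I/T)\Theta-\Theta(P+I/T)+\Big[\tfrac2T(\Lambda+I/T)-NS^\top-SN^\top\Big].$$
The bracket is positive semidefinite, because $\|NS^\top\|\le6\theta'\le T^{-2}$. Also $\Theta(0)\succeq0$. Variation of constants gives $\Theta\succeq0$, which is the first claim.

**Near monotonicity.** For unit $b$, the function $g=\|Sb\|$ now satisfies $\dot g\ge-g/T-\theta'(\sup_{v\le s}g(v)+a)$. Integrating from any $v\le s$ gives
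$$g(s)\ge g(v)/e-T\theta'\Big(\sup_{v'\le s}g(v')+a\Big).$$
Therefore
$$\sup_{v\le s}\|S(v)b\|\le3\|S(s)b\|+3T\theta'a\|b\| .\tag{18}$$
Apply (18) on the row space of $S_0^{\rm top}$ and use (10). This shows that $a\lessapprox\sigma_q(S(s))$, so $S(s)$ has full rank $q$.

Put $E=NS^+$, where $S^+$ is the pseudoinverse. By (17) and (18), $\|E\|\lessapprox\theta$. Since $NS^\top=EP$,
$$\dot P=(\Lambda+E)P+P(\Lambda+E)^\top-2P^2 .$$
We now regard $E(s)$ as a given function. By uniqueness, $P$ is given by (5) with $\dot V=(\Lambda+E)V$ and $V(0)=S_0$.

**Removing $E$.** Consider the integral equations
$$A_{ij}(s)=\int_{s_{ij}}^se^{(\lambda_i-\lambda_j)(s-v)}\big[E(I+A)\big]_{ij}(v)\,dv,\qquad s_{ij}=\begin{cases}0,&i\ge j,\\ T',&i<j.\end{cases}$$
Every exponential here is at most one. The right side is thus a contraction in $\sup_s\|A(s)\|_F$, and its fixed point satisfies $\|A\|_F\lessapprox\theta$. Since $\dot A=\Lambda A-A\Lambda+E(I+A)$, the matrix $(I+A)e^{s\Lambda}$ solves the same linear equation as $V$. Hence
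$$V(s)=(I+A(s))e^{s\Lambda}S_0',\qquad S_0'=(I+A(0))^{-1}S_0,\qquad\|S_0'-S_0\|\lessapprox\theta a .$$

**Restoring the start.** Let $Q=I+(S_0^{\rm top})^+(S_0'-S_0)^{\rm top}$. By (10), $\|Q-I\|\lessapprox\theta$. The first $q$ rows of $S_0'Q^{-1}$ equal those of $S_0$.

If $q=m$, put $B=0$. Otherwise $q=k$ and $S_0^{\rm top}$ is invertible, and we put
$$B=(S_0'Q^{-1}-S_0)(S_0^{\rm top})^{-1}\,[\,I_q\ \ 0\,].$$
In both cases $S_0'=(I+B)S_0Q$, where $B$ is strictly lower triangular and $\|B\|_F\lessapprox\theta$. Because the $\lambda_i$ decrease, $\|e^{s\Lambda}Be^{-s\Lambda}\|_F\le\|B\|_F$. Thus
$$V(s)=\Phi(s)\bar V(s)Q\qquad\text{with}\qquad\|\Phi(s)-I\|\lessapprox\theta.$$
Substituting into (5),
$$P=\Phi\bar V\Big(Q^{-\top}Q^{-1}+2\int_0^s\bar V^\top\Phi^\top\Phi\bar V\Big)^{-1}\bar V^\top\Phi^\top .$$
For some $\theta''\lessapprox\theta$, the matrix in parentheses lies between $1-\theta''$ and $1+\theta''$ times $I+2\int_0^s\bar V^\top\bar V$ in the semidefinite order. This gives $\|P-\bar P\|\lessapprox\theta\|\bar P\|$. ∎

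## E Proofs of the Main Results

### E.1 Proof of Theorem 3.1

Apply Lemmas 5.3, 6.1 and 6.2 to both trajectories. Together with (10), they hold with probability at least $1-\delta/2-4/n\ge1-\delta$. Fix $t$ and put $s=\eta t$. It suffices to show that each trajectory is within relative error $\lessapprox\sqrt\theta$ of a matrix that does not depend on $(\Omega,Y,p)$.

Suppose first that $\|\bar P(s)\|\ge\theta$. Then $\|Z_t\|\lessapprox\sqrt\theta\,\|S_t\|$, and Lemma 6.2 gives
$$\|W_t-U\bar P(s)U^\top\|\lessapprox\sqrt\theta\,\|\bar P(s)\| .$$

Suppose instead that $\|\bar P(s)\|<\theta$ or $m=0$. By (15) and (18), $\|W_\tau\|\lessapprox\theta$ for all $\tau\le t$. We compare $X_t$ with the linear evolution
$$X_t^\sharp=Ue^{s\Lambda}S_0+(I+\eta M^\star)^tZ_0 .$$
By (17), $\|\dot S-\Lambda S\|\lessapprox\theta(\sup\|S\|+a)$ up to time $s$, where the supremum is over earlier times. Variation of constants gives
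$$\sup_{v\le s}\|S(v)\|\lessapprox ae^{s\lambda_1},\qquad\|S_t-e^{s\Lambda}S_0\|\lessapprox\theta ae^{s\lambda_1}.$$
Likewise,
$$\|Z_t-(I+\eta M^\star)^tZ_0\|\lessapprox\theta\max_{\tau\le t}\|X_\tau\|\lessapprox\theta\Big(\|X_0\|+\max_{\tau\le t}\|S_\tau\|\Big),$$
where the last step uses (15).

Finally we bound $\|X_t^\sharp\|$ from below using (10). If $m\ge1$, the first row of $S_0$ gives $ae^{s\lambda_1}\lessapprox\|X_t^\sharp\|$. In all cases $\|X_t^\sharp\|\ge\|\Pi X_0\|/4\ge\|X_0\|/c_0$. Hence $\|X_t-X_t^\sharp\|\lessapprox\theta\|X_t^\sharp\|$, and the same relative bound holds between $W_t$ and $X_t^\sharp X_t^{\sharp\top}$. ∎

### E.2 Proof of Corollary 3.2

By Lemmas 6.1 and 6.2, $\|W_t-U\bar P(s)U^\top\|\le\delta/2$. For $j\le q$, the number $\lambda_j(\bar P(s))$ is the $j$th largest min-max value of
$$\frac{\sum_ie^{2s\lambda_i}(S_0b)_i^2}{\|b\|^2+\sum_i\lambda_i^{-1}(e^{2s\lambda_i}-1)(S_0b)_i^2}.$$

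(a) Restricting to vectors $b$ orthogonal to the first $j-1$ rows of $S_0$ gives
$$\lambda_j(\bar P(s))\le\min\Big\{e^{2s\lambda_j}\|S_0\|^2,\ \lambda_j+\frac1{2s}\Big\}.$$
For large $C_1$, this proves both upper bounds.

For the lower bound, let $s\lambda_j\ge L+C_1\log\Gamma$, and let $b$ be a unit vector in the span of the first $j$ rows. By (10), the numerator $\phi$ satisfies
$$\Gamma^{2C_1}\le a^2e^{2s\lambda_j}\lessapprox\phi.$$
Put $g=C_1\log\Gamma/(2s)\le\lambda_j/2$. The terms of the denominator with $\lambda_i\ge\lambda_j-g$ sum to at most $\phi/(\lambda_j-g)$. The remaining terms, including $\|b\|^2$, sum to at most
$$1+2se^{2s(\lambda_j-g)}\|S_0\|^2\lessapprox\Gamma^{-C_1}\phi.$$
For large $C_1$, the ratio is therefore at least $\big((\lambda_j-g)^{-1}+\delta/2\big)^{-1}\ge\lambda_j-g-\delta/2$.

(b) Put $\xi=\delta+(L+\log\Gamma)/T$. Part (a) gives $\lambda_j(W_t)\ge(\lambda_j)_+-c_0\xi$ for all $j\le\min(k,n)$. The bounds $S_tS_t^\top\preceq\Lambda+I/T$ and $\|Z_t\|\lessapprox\theta$ give $\langle M^\star,W_t\rangle\ge\|W_t\|_F^2-c_0k\xi$. Thus
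$$\|M^\star-W_t\|_F^2\le\|M^\star\|_F^2-\sum_{j\le\min(k,n)}(\lambda_j)_+^2+c_0k\xi .$$
The first two terms on the right equal the minimum in the statement. ∎

### E.3 Proof of Theorem 3.3

Write $W_t=a^2I+B_t$ and $r_t=\|R_t\|_{\max}$. The assumptions give $a^2\ge C_2p/\delta$ and $\eta a^2\le p/4$, so $\eta\le1$. By Bernstein's inequality, with probability at least $1-1/n$,
$$\|B_0\|_{\max}\le c_0a^2\sqrt{\log n/k}\le1/n.$$
Since no diagonal entry is observed, $r_0\le2/(np)$.

We prove by induction that $\|B_t\|_{\max}\le6/n$ and $r_t\le(1-\eta a^2/p)^tr_0$. From (1),
$$W_{t+1}-W_t=2\eta a^2R_t+\eta N_t,\qquad N_t=R_tB_t+B_tR_t+\eta R_tW_tR_t .$$
Each row of $R_t$ has at most $2np$ nonzero entries, and $2np\,r_t\le4$. For $C_2\ge146$, it follows that
$$\|N_t\|_{\max}\le(24p+4\eta a^2+48\eta p)\,r_t\le73p\,r_t\le\tfrac\delta2a^2r_t .$$
Since $R_{t+1}=R_t-\frac1p\mathcal P_\Omega(W_{t+1}-W_t)$, we get $r_{t+1}\le(1-\eta a^2/p)r_t$. Consequently
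$$\sum_{\tau\le t}\eta a^2r_\tau\le pr_0\le2/n.$$
The entries of $W_{t+1}-W_0$ are therefore at most $5/n$ in absolute value on $\Omega$, and at most $\delta/n$ elsewhere. This closes the induction and shows that $f(X_t)\to0$. Bounding the spectral norm by the largest absolute row sum gives $\|W_t-W_0\|\le\delta+10p$. ∎

## F Technical Lemmas

Here $G$ and $G'$ are independent $n\times k$ matrices with i.i.d. $\mathcal N(0,\sigma^2)$ entries. Lipschitz constants refer to Euclidean (Frobenius) norms.

**(F1) Equivariant extension.** Let a compact group act by linear isometries on two Euclidean spaces. An equivariant $K$-Lipschitz map from an invariant subset of the first space to the second has an equivariant $K$-Lipschitz extension to the whole first space.

*Proof.* Kirszbraun's theorem [19] gives a $K$-Lipschitz extension $\varphi$. Replace it by the Haar average $x\mapsto\int g^{-1}\varphi(gx)\,dg$. ∎

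**(F2) Gaussian concentration.** A real $K$-Lipschitz function satisfies $\mathbb Ee^{z(\varphi(G)-\mathbb E\varphi)}\le e^{z^2K^2\sigma^2/2}$ [20]. Consequently, let $\varphi$ be $K$-Lipschitz with values in matrices with $k$ columns, and let $A$ be a fixed matrix. Then with probability at least $1-e^{-x}$,
$$\|A(\varphi(G)-\mathbb E\varphi)\|\le c_0K\sigma\|A\|\sqrt{\operatorname{rank}A+k+x}.$$
This follows by applying the scalar bound on $1/4$-nets of the unit spheres of $\mathbb R^k$ and of the range of $A$.

**(F3) Maurey–Pisier inequality [20].** For a Lipschitz map $\Psi$ into a finite-dimensional space and a convex function $\varphi$,
$$\mathbb E\,\varphi\big(\Psi(G)-\mathbb E\Psi\big)\le\mathbb E\,\varphi\Big(\frac\pi2\,\mathrm d\Psi(G)[G']\Big).$$

**(F4) Gaussian matrices [21].** An $n\times n$ matrix $N$ with centered, jointly Gaussian entries satisfies $\mathbb E\|N\|\le\sqrt{2v\log(2n)}$, where $v=\max\{\|\mathbb ENN^\top\|,\|\mathbb EN^\top N\|\}$.

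**(F5) Schur's bound.** For a matrix $A$ and vectors $v_i,w_j$ in a Hilbert space,
$$\big\|\big(A_{ij}\langle v_i,w_j\rangle\big)_{ij}\big\|\le\|A\|\,\max_i\|v_i\|\,\max_j\|w_j\| .$$
Indeed, the bilinear form of the matrix on the left at $(y,z)$ equals that of $A\otimes I$ at the vectors $(y_iv_i)_i$ and $(z_jw_j)_j$.
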